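# SHARP TRANSFER OF EXPONENTIAL INEQUALITIES TO MIXING SAMPLES, AND GAUSSIAN APPROXIMATION OF PRODUCT-LIMIT AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that every tail bound for a symmetric statistic of an independent sample remains valid, with a fixed loss in the exponent, for mixing sequences with regular conditional densities. A symmetric event of probability $x$ under independence has probability at most $Cx^\theta$ under dependence, up to an error smaller than any power of $n$. The critical $\theta$ is determined by the norm of the long-run covariance operator. For geometrically ergodic Markov models the error term can be removed, and the critical exponent is then determined by product statistics. For censored dependent data we couple the product-limit process and the product-limit quantile process with their Gaussian limits at the optimal rate $O_P(n^{-1/2}\log n)$. Under mixing alone, the quantile process need not admit any rate better than $n^{-1/4}$.

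## 1. Introduction and Preliminaries

Let $X_1,\dots,X_n$ be nonnegative lifetimes with continuous distribution function $F$, censored on the right by nonnegative $Y_1,\dots,Y_n$ with continuous distribution function $G$. The two sequences are stationary and independent of each other, but each may be serially dependent. The data are $Z_i=X_i\wedge Y_i$ and $\delta_i=I(X_i\le Y_i)$. Put $\overline H=(1-F)(1-G)$ and $F_*(t)=P(Z_1\le t,\delta_1=1)$. The product-limit (PL) estimator is given by

$$1-\widehat F_n(t)=\prod_{s\le t}\Big(1-\frac{\#\{i\le n:Z_i=s,\ \delta_i=1\}}{\#\{i\le n:Z_i\ge s\}}\Big).$$

Let $Q$ and $Q_n$ be the quantile functions of $F$ and $\widehat F_n$, and let $f=F'$. The PL-process is $\sqrt n(\widehat F_n-F)$, and the PL-quantile process is

$$\rho_n(p)=\sqrt n\,f(Q(p))\,[Q(p)-Q_n(p)].$$

For independent data and fixed $n$, the PL-process can be coupled with its limit at rate $n^{-1/2}\log n$ (Burke et al., 1988; Major and Rejtő, 1988). So can the uncensored quantile process (Csörgő and Révész, 1978). For $\rho_n$ the best rate we know of is $n^{-1/4}$ up to logarithms (Aly et al., 1985).

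Under strong mixing, Fakoor and Nakhaee Rad (2008) state approximations of both processes at rate $(\log n)^{-\lambda}$, and remark that their method cannot give the independent rate. For the empirical distribution function, Dedecker et al. (2013, 2014) obtain polynomial rates, at best $n^{-1/6}$ up to logarithms. Li and Wu (2026) obtain optimal rates for partial sums in fixed dimension.

Such results are usually proved anew for each statistic. However, $\widehat F_n$, $Q_n$ and most other estimators of a marginal law are symmetric functions of the sample. Our main aim is a single inequality that carries the tail bounds of all these statistics, and the almost sure rates that follow from them, from independent to dependent data.

There are several earlier comparisons of unordered samples. Neumann (1998) pairs a weakly dependent sample with an independent one up to about $\sqrt n\log n$ points. De Bernardini et al. (2016) bound the total variation distance, uniformly in $n$, for Markov chains whose transition density is close to one. Second moment bounds are known for independent pairs (Bai and Hsing, 2005; Jiao et al., 2025) and for independent, non-identically distributed variables (Han and Niles-Weed, 2024). On a finite alphabet, the method of types gives a comparison up to a power of $n$ that grows with the alphabet. Our product criterion (2.1) resembles the Gaussian decoupling inequality of Klein et al. (1982) and the condition in the Rényi central limit theorem of Bobkov et al. (2019).

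We work with a stationary sequence $(\eta_i)_{i\in\mathbb Z}$ and observations $\xi_i$, each the same measurable function of $\eta_i$. All spaces are standard Borel. The $\xi_i$ take values in $E$ and have law $\mu$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $L^2_0$ for the subspace of centered functions.

**Definition 1.** *The absolute regularity coefficient $\beta(k)$ is the total variation distance between the joint law of $(\eta_i)_{i\le0}$ and $(\eta_i)_{i\ge k}$ and the product of their laws. A sequence of numbers is negligible if it is $O(n^{-b})$ for every $b$.*

**Assumptions.**

(1) The sequence $\beta(n)$ is negligible.

(2) Given $(\eta_j)_{j\ne i}$, the variable $\xi_i$ has a conditional $\mu$-density $\pi_i$. It belongs a.s. to a fixed compact set $\mathcal C\subset L^2(\mu)$ of probability densities bounded by a constant $M$.

(3) With $\pi_i^{(l)}=E[\pi_i\mid \eta_j,\ 0<|j-i|\le l]$, the sequence $E\|\pi_0-\pi_0^{(l)}\|$ is negligible in $l$.

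(4) A function of $\xi_0$ that is a.s. determined by $(\eta_j)_{j\ne0}$ is a.s. constant.

(5) The sequence $(\eta_i)$ is an irreducible, aperiodic, geometrically ergodic Markov chain of finite order $m$.

Assumption (5) implies (1) and (3), and is used only where stated. Passing to the closed convex hull, we take $\mathcal C$ convex.

All five assumptions hold for Markov chains whose copula density is continuous and positive on $[0,1]^2$. They hold for regime-switching models with an irreducible aperiodic finite regime chain and mutually equivalent conditional laws. They also hold for $\xi_i=|\eta_i|\wedge\tau$, $\tau<\infty$, when $\eta$ is a geometrically ergodic autoregression with Lipschitz regression function and log-Lipschitz innovation density. For the same $\xi_i$, Assumptions (1)–(4) hold when $\eta$ is a Gaussian ARMA process with positive spectral density.

The assumptions are preserved by taking functions of $\xi_i$ and by pairing two independent sequences. For (4), note that the operator $T$ of Section 3 is then a tensor product.

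Section 2 states the results and Section 3 contains the proofs.

## 2. Main Results

Define the long-run covariance operator $\Gamma$ on $L_0^2$ by

$$\langle\Gamma u,v\rangle=\sum_{k\in\mathbb Z}\mathrm{Cov}(u(\xi_0),v(\xi_k)).$$

It is bounded, because for $k\geq1$ the density of $(\xi_0,\xi_k)$ is at most $M$ and is within $2\beta(k)$ of $1$ in $L^1$. Put

$$\theta_1=1/\max(1,\|\Gamma\|).$$

Let $\theta_2$ be the supremum of those $\theta\in(0,1]$ for which

$$(2.1)\qquad \limsup_{n\to\infty}\Big(E\prod_{i=1}^n u(\xi_i)\Big)^{1/n}\le\Big(\int u^{1/\theta}d\mu\Big)^{\theta}$$

holds for all measurable $u>0$ bounded away from zero and infinity. A set $A\subset E^n$ is symmetric if it is invariant under permutations of the coordinates.

**Theorem 1.** *Suppose that Assumptions (1)–(4) hold.*

*(a) For $0<\theta<\theta_1$ and $b>0$ there is a constant $C$ such that, for all $n$ and all symmetric Borel sets $A\subset E^n$,*

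$$(2.2)\qquad P\big((\xi_1,\dots,\xi_n)\in A\big)\le C\big(\mu^n(A)^\theta+n^{-b}\big).$$

*This is false for every $\theta\in(\theta_1,1)$.*

*(b) If (5) also holds, then $0<\theta_2\le\theta_1$. For $0<\theta<\theta_2$ there is a constant $C$ such that, for all such $n$ and $A$,*

$$(2.3)\qquad P\big((\xi_1,\dots,\xi_n)\in A\big)\le C\mu^n(A)^\theta .$$

*This is false for every $\theta\in(\theta_2,1)$.*

**Remark 1.** A bound $e^{-n\varphi}$ becomes $Ce^{-\theta n\varphi}$. Thus part (a) says that the effective sample size $\theta_1n$ of the worst linear statistic is valid for every symmetric statistic. No smoothness of the statistic is required. For example, Talagrand's inequality transfers for every countable bounded class of functions, with the centering and the variance of the independent case.

Assumption (4) cannot be dropped. If $\xi_i=\eta_i$ are the successive differences of fair coin tosses, then (1)–(3) hold and $|\sum_{i\le n}\xi_i|\le1$, an event whose $\mu^n$-probability tends to zero.

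**Corollary 1.** *Assume (1)–(4). Let $T_n$ be symmetric statistics with $\mu^n(T_n>a_n(x))\le Ce^{-x}$ for all $n$ and $x>0$. Then, for every $\lambda>1/\theta_1$, almost surely*

$$T_n(\xi_1,\dots,\xi_n)\le a_n(\lambda\log n)\quad\text{for all large } n.$$

We return to censored data. Fix $\tau\le\infty$, and let $\xi_i=(Z_i,\delta_i)$ if $Z_i<\tau$ and $\xi_i=*$ otherwise. The assumptions hold for this sequence whenever they hold for $(X_i\wedge\tau)$ and for $(Y_i\wedge\tau)$. When $\overline H(\tau)>0$, put

$$\psi_t(z,\delta)=\frac{\delta I(z\le t)}{\overline H(z)}-\int_0^{t\wedge z}\frac{dF_*}{\overline H^2},\qquad 0\le t\le\tau .$$

**Corollary 2.** *Under (1)–(4), for $\theta<\theta_1$ and $b>0$,*

$$P\Big(\sqrt n\sup_{t<\tau}(1-G(t))|\widehat F_n(t)-F(t)|>x\Big)\le C\big(e^{-2\theta x^2}+n^{-b}\big),\qquad x>0.$$

*Under (5), and for $\theta<\theta_2$, the term $n^{-b}$ may be omitted. If $\overline H(\tau)>0$, then*

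$$(2.4)\qquad \sup_{t\le\tau}\Big|\widehat F_n(t)-F(t)-\frac{1-F(t)}n\sum_{i=1}^n\psi_t(Z_i,\delta_i)\Big|=O\Big(\frac{\log n}n\Big)\quad a.s.$$

Let $B$ be the centered Gaussian process on $[0,\tau]$ with

$$E[B(s)B(t)]=\sum_{k\in\mathbb Z}\mathrm{Cov}\big(\psi_s(Z_0,\delta_0),\psi_t(Z_k,\delta_k)\big).$$

**Theorem 2.** *Assume (1)–(4) and $\overline H(\tau)>0$. On an extension of the probability space there are copies $B_n$ of $B$ such that*

$$(2.5)\qquad \sup_{t\le\tau}\big|\sqrt n(\widehat F_n(t)-F(t))-(1-F(t))B_n(t)\big|=O_P(n^{-1/2}\log n).$$

*Let $0<p_0\le p_1<1$. Suppose that, on a neighborhood of $[Q(p_0),Q(p_1)]$ contained in $(0,\tau)$, $f$ is positive and $f$ and $G$ are Lipschitz. Then there are also copies $\widetilde B_n$ of $B$ such that*

$$(2.6)\qquad \sup_{p_0\le p\le p_1}\big|\rho_n(p)-(1-p)\widetilde B_n(Q(p))\big|=O_P(n^{-1/2}\log n).$$

**Remark 2.** Neither rate can be improved, even for independent uncensored data. These couplings hold in probability, with a Gaussian process chosen for each $n$. We do not claim an almost sure approximation by one two-parameter process. Already for independent data, (2.6) is impossible with a Kiefer process (Deheuvels, 1998), and impossible with $\widetilde B_n=B_n$ (Kiefer, 1970).

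The process in Fakoor and Nakhaee Rad (2008, (3.1)) retains only the second term of $\psi_t$. The first term is of the same order and has to be kept.

The last result shows that (2.6) needs more than fast mixing and smooth marginals.

**Theorem 3.** *There is a uniformly ergodic Markov chain of lifetimes, uniform on $[0,3)$ and never censored, such that for any copies $\widetilde B_n$ of $B$,*

$$\lim_{c\downarrow0}\liminf_{n\to\infty}P\Big(\sup_{1/9\le p\le8/9}|\rho_n(p)-(1-p)\widetilde B_n(Q(p))|\ge cn^{-1/4}\Big)=1 .$$

## 3. Proofs

We prove both parts of Theorem 1 together. In *Case I* we assume (1)–(4), put $\theta_*=\theta_1$, and let $r_n$ denote negligible sequences. In *Case II* we also assume (5), and put $\theta_*=\theta_2$ and $r_n=0$. Constants and $r_n$ may change from line to line. Throughout, $n\ge2$ and $\nu_n(u)=n^{-1/2}\sum_{i\le n}(u(\xi_i)-\int u\,d\mu)$.

We use four known facts.

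- **(F1)** (Berbee, 1979.) If $k$ variables depend on time intervals separated by gaps of length at least $l$, their joint law is within $k\beta(l)$ of the product law in total variation.
- **(F2)** (Pinelis and Sakhanenko, 1985.) Independent centered Hilbert-valued $U_j$, with $\|U_j\|\le L$ and $\sum E\|U_j\|^2\le v$, satisfy $P(\|\sum U_j\|>x)\le2\exp(-x^2/(2v+2Lx))$.
- **(F3)** (Dedecker and Gouëzel, 2015.) Under (5), if $\Phi(\eta_1,\dots,\eta_n)$ changes by at most $L$ when one coordinate is changed, then $P(|\Phi-E\Phi|>x)\le2\exp(-cx^2/(nL^2))$.
- **(F4)** (The spectral method; see Kontoyiannis and Meyn, 2003.) Under (5), $\beta(n)$ decays geometrically. For bounded centered $g$ and all small $|t|$, $E\exp(t\sum_{i\le n}g(\xi_i))$ is within constant factors of $e^{n\kappa(t)}$, where $\kappa(t)=t^2\langle\Gamma g,g\rangle/2+O(|t|^3)$.

Comparing the second order terms in (2.1) for $u=e^{tg}$, (F4) gives $\theta_2\le\theta_1$.

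Let $\sigma$ be an independent uniform permutation of $\{1,\dots,n\}$. Let $P_n$ be the law of the shuffled sample $(\xi_{\sigma(1)},\dots,\xi_{\sigma(n)})$. By (2), it has a symmetric $\mu^n$-density $D\le M^n$. Put $J=\sigma(1)$, and let $\mathcal S$ be generated by the other $n-1$ shuffled coordinates. The conditional density of the first coordinate given the others is

$$h=E[\pi_J\mid\mathcal S]\le M .$$

We first show that $h-1$ has order $n^{-1/2}$, by an exchange of two sites in the spirit of Stein's method. Define

$$Tu=E[u(\xi_0)\pi_0]=E[\langle u,\pi_0\rangle\pi_0].$$

This operator is self-adjoint and of trace class, $T1=1$, and

$$\langle u-Tu,u\rangle=E\,\mathrm{Var}\big(u(\xi_0)\mid\eta_j,\ j\ne0\big).$$

By (4) and compactness, $R=(\mathrm{Id}-T)^{-1}$ is bounded on $L_0^2$.

For $i\ne j$, let $\pi_i^j$ be the conditional density of $\xi_i$ given $(\eta_k)_{k\ne i,j}$. All conditional densities are taken jointly measurable and bounded by $M$. Put

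$$\Delta_i=(\mathrm{Id}-T)\pi_i+\frac1n\sum_{j\le n,\ j\ne i}\pi_i^j(\xi_j)\,(\pi_j^i-\pi_i^j).$$

**Lemma 1.** *We have $h-1=R\,E[\Delta_J\mid\mathcal S]$.*

*Proof.* Let $\Phi$ be bounded and symmetric on $E^{n-1}$. Conditioning on $(\eta_k)_{k\ne i,j}$ gives

$$E\big[\Phi((\xi_k)_{k\ne i})\,\pi_i^j(\xi_j)(\pi_j^i-\pi_i^j)\big]
=E\Big[(\pi_j^i-\pi_i^j)\int\Phi((\xi_k)_{k\ne i,j},x)\,\pi_i^j(x)\pi_j^i(x)\,\mu(dx)\Big].$$

The right side is antisymmetric in $(i,j)$, so its sum over all pairs vanishes. Hence $E[\Delta_J\mid\mathcal S]=(\mathrm{Id}-T)h=(\mathrm{Id}-T)(h-1)$. $\square$

Call a bounded random variable $\omega\ge0$ *admissible* if $E\omega=1$ and, in Case I, $\omega$ is bounded by a fixed power of $n$. Write $\mathcal E=E[\omega\log\omega]$. If $0\le V\le Cn$ and $P(V>t)\le C_1e^{-at}+r_n$ for all $t\ge0$, then for $0<a'<a$

$$(3.1)\qquad E[\omega V]\le(\mathcal E+C_2)/a'+r_n,$$

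where $C_2$ depends only on $C_1$ and $a'/a$. Indeed, $V'=V\wedge a^{-1}\log(1/r_n)$ has $Ee^{a'V'}$ bounded, and $a'E[\omega V']\le\mathcal E+\log Ee^{a'V'}$. The event $\{V\ne V'\}$ has negligible probability, and is empty in Case II.

**Lemma 2.** *For an operator $A$ on $L_0^2$ with $\|A\|\le1$, put $\varepsilon_A=\sup_{u,v\in\mathcal C}\|AR(u-v)\|$. For admissible $\omega$,*

$$E\big[\omega\,n\|A(h-1)\|^2\big]\le C_0\varepsilon_A(\mathcal E+1)+r_n,$$

*where $C_0$ depends on neither $A$ nor $\omega$. Moreover, each moment of $\sqrt n\|h-1\|$ is bounded in $n$.*

*Proof.* Write $\varepsilon=\varepsilon_A$, which is bounded uniformly in $A$. Since $u-Tu=E[u(\xi_0)(u-\pi_0)]$ for $u\in\mathcal C$, we have $\|AR\Delta_i\|\le2M\varepsilon$. We may assume $\varepsilon>0$. We claim that

$$(3.2)\qquad P\big(\|nAR\Delta_i\|>C\sqrt{\varepsilon nt}\big)\le Ce^{-ct}+r_n ,$$

with $c$ and $C$ independent of $A$ and $i$. It suffices to consider large $n$ and $1\le t\le n$.

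Take $l=\lceil n^{1/10}\rceil$ in Case I and $l=m$ in Case II. For nonrandom $u\in\mathcal C$, let $U_j(u)$ be $u(\xi_j)AR(\pi_j^{(l)}-u)$ minus its mean. Then $\|U_j(u)\|\le2M\varepsilon$.

To bound $E\langle U_0(u),U_k(u)\rangle$, replace $l$ by $l\wedge\lfloor k/3\rfloor$ and use (3) and (1). This gives a bound $C\varepsilon(1+k)^{-2}$. Hence $E\|\sum_{j\in\Lambda}U_j(u)\|^2\le C\varepsilon|\Lambda|$ for every interval $\Lambda$. For $|\Lambda|\le n$ it follows that

$$(3.3)\qquad P\Big(\Big\|\sum_{j\in\Lambda}U_j(u)\Big\|>C\sqrt{\varepsilon nt}\Big)\le Ce^{-ct}+r_n,$$

uniformly in $u$. In Case II this is (F3) with $L=C\varepsilon$. In Case I, split $\Lambda$ into blocks of length $3l$, and apply (F1) and (F2) to the odd and to the even blocks. This proves (3.3) for $t\le\sqrt n$, and larger $t$ are covered by $r_n$.

Now put $\ell=\lceil\sqrt{nt}\rceil\ge3l$. For $|j-i|>l$, the difference $\pi_i^j-\pi_i^{(l)}$ is a conditional expectation of $\pi_i-\pi_i^{(l)}$. Also, $\xi_j$ has conditional density at most $M$ given $(\eta_k)_{k\ne i,j}$. Therefore, by (3),

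$$nAR\Delta_i=\sum_{1\le j\le n,\ |j-i|>\ell}U_j(\pi_i^{(l)})+O(\varepsilon\ell)+e,\qquad E\|e\|\le r_n .$$

Treat the sums to the left and to the right of $i$ separately. In each, (F1) lets us take $\pi_i^{(l)}$ independent of the remaining variables, at cost $2\beta(\ell-2l)$. This cost is negligible in Case I. In Case II it is at most $Ce^{-ct}$, because $\ell\ge t$. Thus (3.3) gives (3.2).

Let $\omega'=E[\omega\mid\mathcal S]$. It is admissible and has entropy at most $\mathcal E$. By Lemma 1 and Jensen's inequality,

$$E[\omega\|A(h-1)\|^2]\le E[\omega'\|AR\Delta_J\|^2].$$

The first assertion follows from (3.1) and (3.2). The second follows from Lemma 1 and (3.2) with $A=\mathrm{Id}$. $\square$

Let $\Pi$ be a finite partition of $E$ into cells $E_0,\dots,E_d$ with masses $\mu_a>0$. We also write $\Pi$ for averaging over its cells. Let $S$ be the vector of cell counts of the sample, and put

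$$D^\Pi(v)=\frac{P(S=v)}{\mu^n(S=v)},\qquad \mathcal I(v)=\sum_av_a\log\frac{v_a}{n\mu_a}.$$

Constants in the next two lemmas may depend on $\Pi$.

**Lemma 3.** *For $\theta<\theta_*$ and $s\ge0$, $P(\mathcal I(S)>s)\le Ce^{-\theta s}+r_n$.*

*Proof.* Fix $\theta<\theta'<\theta_*$. Let $g$ be centered and constant on cells, with $\|g\|=1$. Since $\langle\Gamma g,g\rangle<1/\theta'$,

$$(3.4)\qquad P(\nu_n(g)>x)\le Ce^{-\theta'x^2/2}+r_n,\qquad 0\le x\le c\sqrt n .$$

In Case II this is Chernoff's bound with (F4). In Case I, use blocks of length about $n^{1/4}$ separated by gaps of length about $n^{1/8}$. By (F1) and (F2), the gaps contribute more than $n^{-1/32}$ to $|\nu_n(g)|$ with negligible probability. The same two facts, applied to the blocks, give (3.4) for $x\le\log n$. Larger $x$ are covered by $r_n$.

As $S/n\to(\mu_a)$, we have $2\mathcal I(S)\sim\sup_g\nu_n(g)^2$. So for $s\le c'n$, with $c'$ small, the event $\mathcal I(S)>s$ forces $\nu_n(g)>\sqrt{2s\theta/\theta'}$ for some $g$ in a fixed finite net. This proves the lemma for $s\le c'n$, and for all $s$ in Case I.

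In Case II, (2.1) and the large deviation upper bound for compact sets (Dembo and Zeitouni, 1998, Theorem 4.5.3) give

$$\limsup_n n^{-1}\log P(\mathcal I(S)\ge nx)\le-\theta'x,\qquad x>0 .$$

As $\mathcal I/n$ is bounded, a sufficiently fine finite grid of values $x\ge c'$ completes the proof. $\square$

**Lemma 4.** *(i) As a function of $(v-ES)/\sqrt n$, the quantity $n^{d/2}P(S=v)$ converges locally uniformly to a nondegenerate normal density.*

*(ii) For $0<\theta<\theta_*$ and admissible $\omega$,*

$$E[\omega\log D^\Pi(S)]\le(1/\theta-1)\mathcal E+C .$$

*Proof.* Assume $d\ge1$. Let $S'$ be the count vector without $\xi_J$, and let $e_a$ be the unit vectors. By exchangeability,

$$P(S=v'+e_a)=P(S'=v')\,w_a(v'),\qquad w_a(v')=\frac{nP(\xi_J\in E_a\mid S'=v')}{v'_a+1}.$$

Each moment of $\sqrt n|w_a(S')-1|$ is bounded. This follows from Lemmas 2 and 3 on the event $S'_a\ge n\mu_a/2$. The complement has negligible probability, and $w_a\le n$ always.

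Identify count vectors with points of $\mathbb Z^d$ by dropping $v_0$. Fix $\gamma>d$ and put $\phi(v)=P(S=v)^{1/\gamma}$, which is zero off the simplex. Then

$$|\phi(v'+e_a)-\phi(v'+e_0)|^\gamma\le P(S'=v')\big(|w_a(v')-1|+|w_0(v')-1|\big)^\gamma .$$

Edges that leave the simplex start from a count vector with an empty cell, and such vectors have negligible total probability. So for every lattice cube $\Lambda$ and $\epsilon\in(0,1)$, Hölder's inequality gives

$$\sum_{\text{edges of }\Lambda}|\nabla\phi|^\gamma\le Cn^{-\gamma/2}P(\mathrm{dist}(S,\Lambda)\le2)^{1-\epsilon}.$$

By Morrey's inequality, applied to the piecewise linear interpolation, the oscillation of $\phi$ on a cube of side $k$ is at most $Ck^{1-d/\gamma}(\sum|\nabla\phi|^\gamma)^{1/\gamma}$. Thus $n^{d/(2\gamma)}\phi$ is uniformly Hölder in $v/\sqrt n$. Taking $k=\lceil\sqrt n\rceil$ and using $\min_\Lambda\phi^\gamma\le k^{-d}P(S\in\Lambda)$, we also get

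$$(3.5)\qquad P(S=v)\le Cn^{-d/2}P(|S-v|\le C\sqrt n)^{1-\epsilon}.$$

Boundedness, equicontinuity and the central limit theorem for bounded mixing sequences (Ibragimov, 1962) now give (i).

For (ii), Stirling's formula gives $\mu^n(S=v)\ge cn^{-d/2}e^{-\mathcal I(v)}$ for all $v$. Moreover,

$$\mathcal I(v')\ge(1-\epsilon)\mathcal I(v)-C\quad\text{when }|v'-v|\le C\sqrt n .$$

Indeed, the square root of the relative entropy is Lipschitz near $(\mu_a)$. Elsewhere the relative entropy is uniformly continuous and bounded away from zero.

Choose $\theta'<\theta_*$ and $\epsilon$ with $(1-\epsilon)^2\theta'\ge\theta$. By (3.5) and Lemma 3,

$$\log D^\Pi(v)\le(1-\theta)\mathcal I(v)+C\quad\text{whenever }\mathcal I(v)\le\log(1/r_n).$$

The remaining $v$ have negligible probability, and there are none in Case II. Since $\log D^\Pi\le n\log M$, assertion (ii) follows from (3.1) with $V=\mathcal I(S)$, $a=\theta'$ and $a'=\theta$. $\square$

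It remains to control the positions of the points within the cells. For $q\ge1$ and $1\le K\le\infty$, with $D$ evaluated at the shuffled sample, put

$$\Xi=E(D\wedge K)^{q-1},\qquad\omega=(D\wedge K)^{q-1}/\Xi,\qquad\widetilde P=\omega P_n .$$

Since $P_n(D\ge1/2)\ge1/2$, we have $\Xi\ge2^{-q}$. Thus $\omega$ is admissible, provided in Case I that $K$ is a power of $n$.

Write $\mathcal K(\cdot|\cdot)$ for relative entropy, and $\mathcal K_S$ for the relative entropy of the induced laws of $S$. Put

$$\Psi=\mathcal K(\widetilde P|\mu^n)-\mathcal K_S(\widetilde P|\mu^n).$$

Let $\varepsilon_\Pi$ denote $\varepsilon_A$ for $A=\mathrm{Id}-\Pi$. As $R(\mathcal C-\mathcal C)$ is compact, $\varepsilon_\Pi\to0$ along any increasing generating sequence of partitions.

**Lemma 5.** *For $0<a\le1/2$,*

$$\Psi\le C_q(\varepsilon_\Pi/a+\sqrt a)(\mathcal E+1)+r_n .$$

*Here $C_q$ is independent of $\Pi$, $a$ and $K$, and is bounded for $1\le q\le2$.*

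*Proof.* By exchangeability, $\Psi$ is the conditional relative entropy given the cell labels of all coordinates. Given these labels, $\mu^n$ is a product measure. Subadditivity of entropy for product measures (Boucheron et al., 2013, Theorem 4.22) yields

$$(3.6)\qquad\Psi\le nE\Big[\omega\,\frac{\int k\log(k/\Pi k)\,d\mu}{\int k\,d\mu}\Big],$$

where $k$ is proportional to the conditional density of the first coordinate under $\widetilde P$.

We may take $k=\chi(h)$, where $\chi(x)=g(sx)/g(s)$, $g(x)=x(x\wedge K)^{q-1}$, and $s$ is the $P_n$-density of the other coordinates. The function $\chi$ lies between $x$ and $x^q$, and is $qM^{q-1}$-Lipschitz on $[0,M]$. Consequently $k\le M^q$, $\int k\,d\mu\ge2^{-q}$, and

$$\|k-1\|\le C_q\|h-1\|,\qquad\|k-\Pi k\|\le\|\chi(h)-\chi(\Pi h)\|\le C_q\|h-\Pi h\| .$$

The cells with $\Pi k\ge a$ contribute at most $\|k-\Pi k\|^2/a$ to the numerator in (3.6). The other cells have total mass at most $4\|k-1\|^2$. On each of them, the mean of $k\log(k/\Pi k)$ is at most $\Pi k\log(M^q/\Pi k)\le C_q\sqrt a$. Hence

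$$\Psi\le C_qE\big[\omega\,n\big(a^{-1}\|h-\Pi h\|^2+\sqrt a\,\|h-1\|^2\big)\big],$$

and Lemma 2 applies to both terms. $\square$

**Proof of Theorem 1.** We use a form of Herbst's argument. Put $q=1/(1-\theta)$. Take $K^{q-1}=n^b$ in Case I and $K=\infty$ in Case II. Since $\mathcal E=(q-1)E[\omega\log(D\wedge K)]-\log\Xi$,

$$(3.7)\qquad\mathcal K(\widetilde P|\mu^n)=\mathcal E+E[\omega\log D]\ge\frac{\mathcal E}\theta+\frac{\log\Xi}{q-1}.$$

Fix $\theta<\theta'<\theta_*$. Choose $a$, and then $\Pi$, so that $C_q(\varepsilon_\Pi/a+\sqrt a)\le1/\theta-1/\theta'$. By data processing and Lemma 4,

$$\mathcal K_S(\widetilde P|\mu^n)=\mathcal K_S(\widetilde P|P_n)+E[\omega\log D^\Pi(S)]\le\mathcal E/\theta'+C .$$

Adding Lemma 5 gives $\mathcal K(\widetilde P|\mu^n)\le\mathcal E/\theta+C$. As $\mathcal E$ is finite, (3.7) shows that $\Xi$ is bounded in $n$. By the inequalities of Hölder and Markov,

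$$P_n(A)\le\int_AD\,I(D\le K)\,d\mu^n+P_n(D>K)\le\Xi^{1/q}\mu^n(A)^\theta+\Xi K^{1-q}.$$

For symmetric $A$ this is (2.2), respectively (2.3).

If (2.2) holds, apply it to $\{\nu_n(g)>x\}$, with $g$ bounded, centered and of norm one. Letting $n\to\infty$ and then $x\to\infty$ gives $\theta\langle\Gamma g,g\rangle\le1$. Hence $\theta\le\theta_1$.

If (2.3) holds and $\theta'<\theta$, integration of tails gives $E\Phi\le C(\int\Phi^{1/\theta'}d\mu^n)^{\theta'}$ for all symmetric $\Phi\ge0$. The choice $\Phi=\prod u(x_i)$ gives (2.1) with $\theta'$. Hence $\theta\le\theta_2$.

Finally, in Case II, Lemma 5 with the trivial partition gives $\mathcal K(\widetilde P|\mu^n)\le C(\mathcal E+1)$, uniformly for $q\le2$. By (3.7), inequality (2.3) holds for all small $\theta$. Therefore $\theta_2>0$. $\square$

**Proof of Corollaries 1 and 2.** Corollary 1 follows from (2.2), with $b=2$ and $\theta\lambda>1$, and the Borel–Cantelli lemma.

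For independent data, Bitouzé et al. (1999) bound the probability in Corollary 2 by $2.5\exp(-2x^2+Cx)$. Apply Theorem 1 with an exponent slightly larger than $\theta$.

For independent data, the supremum in (2.4) exceeds $(C\log n+x)/n$ with probability at most $Ce^{-cx}$ (Major and Rejtő, 1988). Apply Corollary 1. $\square$

Theorem 2 requires two more lemmas.

**Lemma 6.** *Let $(U_n,V_n)$ be random elements. Let $a_n(U_n)$ and $b_n(V_n)$ be nonnegative with mean one, with the $b_n(V_n)$ uniformly integrable and $E|a_n(U_n)-b_n(V_n)|\to0$. Then the law of $U_n$ tilted by $a_n$ and the law of $V_n$ tilted by $b_n$ have couplings that are contiguous to the law of $(U_n,V_n)$. In particular, all $O_P$ bounds are preserved.*

*Proof.* Tilt the joint law by $\min(a_n,b_n)$. The result has mass $1-o(1)$ and a uniformly integrable density, and its marginals are dominated by the required ones. Add the normalized product of the two remainders. $\square$

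The next lemma uses first passage times, as in the approximation of renewal processes (Csörgő et al., 1987; see also Li and Wu, 2026).

**Lemma 7.** *Let $0<s_0<y_0\le y_1<s_1$. Let $b$ be a continuous process on $[s_0,s_1]$ whose law is absolutely continuous with respect to that of standard Brownian motion on this interval. Put*

$$\mathcal T_n(y)=\inf\{s\in[s_0,s_1]:s+n^{-1/2}b(s)\ge y\}\wedge s_1 .$$

*Then $b$ can be coupled with copies $\tilde b_n$ of itself so that*

$$\sup_{y_0\le y\le y_1}|\mathcal T_n(y)-y+n^{-1/2}\tilde b_n(y)|=O_P(n^{-1}\log n).$$

*Proof.* First let $b$ be Brownian motion on $[0,\infty)$, and take the infimum over all $s\ge0$ without truncation. With probability tending to one, this does not change $\mathcal T_n$ on $[y_0,y_1]$.

The variables $n\mathcal T_n(j/n)$ are the passage times of a Brownian motion with unit drift. They form a random walk whose inverse Gaussian steps have mean one, variance one and an exponential moment. By Komlós et al. (1975), its first $O(n)$ centered sums are within $O_P(\log n)$ of a Brownian motion. Rescaling and monotonicity give the asserted bound, uniformly on $[0,s_1]$. Since $n^{-1/2}b(\mathcal T_n(y))=y-\mathcal T_n(y)$, we also have $\sup_{[0,s_1]}|\tilde b_n-b|\to0$ in probability.

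Now let $L$ be the density of the general law. Approximating $L$ in $L^1$ by bounded uniformly continuous functionals gives $E|L(b)-L(\tilde b_n)|\to0$. Lemma 6 completes the proof. $\square$

**Proof of Theorem 2.** Code $\xi_i$ by the real number $Z_i$, $\tau+Z_i$ or $2\tau$, according as it is uncensored, censored or equal to $*$. By Komlós et al. (1975), an *independent* sample from $\mu$ can be coupled with a process $w_n$, a Brownian bridge composed with the distribution function of $\mu$, so that

$$\sup_x|\nu_n(I_{(-\infty,x]})-w_n(x)|=O_P(n^{-1/2}\log n).$$

By linearity and isometry, $w_n$ extends to a Gaussian process $W_n(u)$, $u\in L^2(\mu)$, with $\nu_n(u)-W_n(u)\to0$ in probability for each $u$. The coded functions $\psi_t$ have uniformly bounded variation. Integration by parts and the remainder bound of Major and Rejtő therefore give (2.5) for the independent sample, with $B_n(t)=W_n(\psi_t)$.

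Let $\Pi_j$ be increasing finite partitions that generate the Borel sets. Let $L_j(w_n)$ be the ratio of the limiting normal densities of the cell counts, dependent over independent, evaluated at $(W_n(I_{E_a}))_a$. By Lemma 4(i), which also applies to independent data, $D^{\Pi_j}(S)-L_j(w_n)\to0$ in probability. Both terms have mean one and the second has a fixed law, so the convergence holds in $L^1$.

Lemma 5 with $q=1$, where $\mathcal E=0$, and Pinsker's inequality give

$$\lim_j\limsup_n\int|D-D^{\Pi_j}(S)|\,d\mu^n=0 .$$

Hence the martingale $(L_j)$ is Cauchy in $L^1$, and its limit $L$ satisfies $E|D-L(w_n)|\to0$. After tilting by $L$, the process $W_n$ is centered Gaussian with covariance $\Gamma$, so $B_n$ has the law of $B$. After tilting by $D$, the sample has law $P_n$.

Lemma 6 now gives (2.5) for the shuffled dependent sample. Since $\widehat F_n$ is symmetric, gluing along the shuffled sample places $B_n$ on an extension of the original space. We have also shown that the law of $B$ is absolutely continuous with respect to its counterpart for independent data.

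To prove (2.6), choose an interval $[t_0,t_1]$ on which the smoothness assumptions hold, with $F(t_0)>0$ and with $[Q(p_0),Q(p_1)]$ in its interior. On it, $F_*'=f(1-G)$ is positive and Lipschitz. Put $s_i=F_*(t_i)$, and define $b_n$ on $[s_0,s_1]$ by

$$(3.8)\qquad b_n(F_*(t))=\overline H(t)B_n(t).$$

For independent data, $B$ is a Gaussian martingale with variance $\int_0^t dF_*/\overline H^2$. The process defined by (3.8) then solves $db=dw+(a'/a)b\,ds$, where $w$ is Brownian motion and $a=\overline H\circ F_*^{-1}$ is positive and Lipschitz. Its initial law is a nondegenerate normal. By Girsanov's theorem, its law is absolutely continuous with respect to that of Brownian motion on $[s_0,s_1]$. By the preceding paragraph, the same is true for dependent data. Let $\mathcal T_n$ and $\tilde b_n$ be given by Lemma 7 for $b_n$, and define $\widetilde B_n$ from $\tilde b_n$ by (3.8).

The function $\varphi=F_*\circ Q$ has the positive Lipschitz derivative $1-G\circ Q$ on $[F(t_0),F(t_1)]$. Extend it affinely beyond this interval, keeping its derivative continuous. By (2.5) and Taylor's formula,

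$$\kappa_n:=\sup_{t_0\le t\le t_1}\big|\varphi(\widehat F_n(t))-F_*(t)-n^{-1/2}b_n(F_*(t))\big|=O_P(n^{-1}\log n).$$

With probability tending to one, it follows that for all $p\in[p_0,p_1]$,

$$\mathcal T_n(\varphi(p)-\kappa_n)\le F_*(Q_n(p))\le\mathcal T_n(\varphi(p)+\kappa_n).$$

By absolute continuity, $\tilde b_n$ has Lévy's modulus of continuity. Its increments over intervals of length $\kappa_n$ are therefore uniformly $O_P(n^{-1/2}\log n)$. Lemma 7 gives, uniformly in $p$,

$$F_*(Q_n(p))-F_*(Q(p))=-n^{-1/2}\overline H(Q(p))\widetilde B_n(Q(p))+O_P(n^{-1}\log n).$$

In particular $Q_n-Q=O_P(n^{-1/2})$ uniformly. So the left side equals

$$f(Q(p))\,(1-G(Q(p)))\,(Q_n(p)-Q(p))+O_P(n^{-1}).$$

Dividing by $-n^{-1/2}(1-G(Q(p)))$ gives (2.6). $\square$

**Proof of Theorem 3.** From $x\in[0,1)$ let the chain move to $x+2$. From $x\in[1,3)$ let it move to an independent uniform point of $[0,2)$. This chain is uniformly ergodic, and its stationary law is uniform on $[0,3)$. Take the $Y_i$ independent and uniform on $[3,4]$.

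Here $\widehat F_n$ is the empirical distribution function, and $(1-F)B$ is the limit of the empirical process. The numbers of observations in $[1/3,2/3]$ and in $[7/3,8/3]$ differ by at most one. Hence the functional

$$\Theta(u)=u(8/9)-u(7/9)-u(2/9)+u(1/9)$$

vanishes a.s. at $u(p)=(1-p)B(Q(p))$. The error of any coupling is therefore at least $|\Theta(\rho_n)|/4$.

Put $k_n=\lfloor2n/3\rfloor-\#\{i\le n:X_i<2\}$. By the renewal central limit theorem, $k_n/\sqrt n$ has a nondegenerate normal limit.

Condition on the integer parts of the $X_i$. The observations in $[0,1)$, about $n/3$ in number, are then independent and uniform. Denote their order statistics by $U_{(j)}$. The observations in $[2,3)$ are their translates, with at most one omitted and one added. So for $p=1/9$ and $p=2/9$, with probability tending to one,

$$Q_n(p)=U_{(\lceil np\rceil)},\qquad Q_n(p+2/3)=2+U_{(\lceil np\rceil+k_n)}+O_P(n^{-1}).$$

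Up to $O_P(n^{-1/2})$, the variable $\Theta(\rho_n)$ is thus $\sqrt n/3$ times the difference of two disjoint sums of $|k_n|$ uniform spacings. Representing the spacings by normalized exponential variables shows that $n^{1/4}\Theta(\rho_n)$ converges in law to $c|N_1|^{1/2}N_2$, where $c>0$ and $N_1,N_2$ are independent standard normal variables. This limit has no atom at zero, which proves the theorem. $\square$

## References

Aly, E.-E., Csörgő, M. and Horváth, L. (1985). *J. Multivariate Anal.* 16, 185–210.

Bai, Z. and Hsing, T. (2005). *Probab. Theory Related Fields* 131, 528–552.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum.

Bitouzé, D., Laurent, B. and Massart, P. (1999). *Ann. Inst. H. Poincaré Probab. Statist.* 35, 735–763.

Bobkov, S., Chistyakov, G. and Götze, F. (2019). *Ann. Probab.* 47, 270–323.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

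Burke, M., Csörgő, S. and Horváth, L. (1988). *Probab. Theory Related Fields* 79, 51–57.

Csörgő, M., Horváth, L. and Steinebach, J. (1987). *Ann. Probab.* 15, 1441–1460.

Csörgő, M. and Révész, P. (1978). *Ann. Statist.* 6, 882–894.

de Bernardini, D., Gallesco, C. and Popov, S. (2016). arXiv:1610.02532.

Dedecker, J. and Gouëzel, S. (2015). *Electron. Commun. Probab.* 20, no. 64.

Dedecker, J., Merlevède, F. and Rio, E. (2013). *Ann. Probab.* 41, 3658–3696.

Dedecker, J., Merlevède, F. and Rio, E. (2014). *Electron. J. Probab.* 19, no. 9.

Deheuvels, P. (1998). *J. Theoret. Probab.* 11, 997–1018.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Fakoor, V. and Nakhaee Rad, N. (2008). arXiv:0812.3038.

Han, Y. and Niles-Weed, J. (2024). arXiv:2408.09341.

Ibragimov, I. A. (1962). *Theory Probab. Appl.* 7, 349–382.

Jiao, S., Wu, Y. and Xu, J. (2025). arXiv:2503.14619.

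Kiefer, J. (1970). In *Nonparametric Techniques in Statistical Inference*, 299–319. Cambridge University Press.

Klein, A., Landau, L. and Shucker, D. (1982). *Ann. Probab.* 10, 702–708.

Komlós, J., Major, P. and Tusnády, G. (1975). *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Kontoyiannis, I. and Meyn, S. (2003). *Ann. Appl. Probab.* 13, 304–362.

Li, X. and Wu, W. B. (2026). arXiv:2612.25775.

Major, P. and Rejtő, L. (1988). *Ann. Statist.* 16, 1113–1132.

Neumann, M. H. (1998). *Ann. Statist.* 26, 2014–2048.

Pinelis, I. and Sakhanenko, A. (1985). *Theory Probab. Appl.* 30, 143–148.
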